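# Distributed Prescribed Performance Filters on Unknown Directed Graphs: A Sharp Factorial Limit on Steady-State Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the topology-independent accuracy of the distributed filter in the indirect prescribed performance framework of Li, Wang and Huang. The network has $N$ followers, unit edge weights and a common convex barrier law. First, a rearrangement inequality identifies, for every $N$, a leader-rooted directed graph that minimizes the smallest singular value of the pinned Laplacian. The minimum is asymptotic to $1.626\ldots/(\sqrt N\,N!)$, so the bound of order $N^{-2}$ proposed for tuning the filter is false. Second, for every filter order and gain, the worst steady-state error over graphs and bounded smooth references is exactly $1!+2!+\cdots+N!$ times the normalized funnel width. Third, for order at least three and large $N$, an error of this order arises on the worst graph from almost every admissible initial state, without noise and even with a constant leader. This holds when the normalized gain lies between an order-dependent constant and a small multiple of $N!$. The upper end of that range is sharp up to a constant factor.

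***Index terms:*** Multi-agent systems, prescribed performance, distributed filter, directed graphs, fundamental limitations.

## I. Introduction

Prescribed performance control [1] confines an error to a funnel chosen by the designer. In a multi-agent system, each follower can impose such a funnel on its neighborhood error [2]. The quantity of interest is the distance to the leader, and the conversion between the two depends on the communication graph.

The indirect framework of Li, Wang and Huang [3] places this dependence in a single component. A distributed barrier filter reconstructs the leader's output, and each uncertain agent tracks its own estimate. The filter error is bounded through $1/\sigma_{\min}(L+B)$, where $L+B$ is the pinned Laplacian. To make the tuning independent of the graph, [3, Remark 4] replaces $\sigma_{\min}(L+B)$ by

$$\kappa=\frac{((N-1)/N)^{(N-1)/2}}{N^2+N-1},\tag{1}$$

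stated there as a lower bound with reference to [4].

Directed graphs, however, can be very poorly conditioned. Averaging algorithms can need exponential time on them [5]. Aksoy, Chung and Peng [6] proved that the largest ratio between two stationary probabilities of a random walk on a strongly connected digraph with $m$ vertices is $(2/3+o(1))(m-1)!$. Graph-dependent singular value bounds for pinned directed Laplacians appear in [7]. These results do not determine the best replacement for (1), which is our first question.

A poor matrix bound need not describe actual trajectories. Tegling, Bamieh and Sandberg [8] showed that linear consensus of order at least three, with fixed gains, becomes unstable when the relevant Laplacian eigenvalue is small. A barrier filter has unbounded gain and always has bounded solutions, so linearization does not tell us how large its errors become. Our second question is whether the nonlinear filter really incurs the worst error that its funnels permit.

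We answer both questions for unit weights and a common convex barrier law.

1. One explicit graph maximizes every induced $p$-norm of $(L+B)^{-1}$. This gives the optimal replacement for (1), which already fails at $N=4$.
2. On every leader-rooted graph, we compute the exact worst steady-state error over bounded smooth references. Its maximum over graphs is $\sum_{k\le N}k!$ times the normalized funnel width.
3. For order at least three and large $N$, the filter on the worst graph generates an error of this order by itself. This holds for almost every admissible initial state and for every reference obeying a derivative bound, including constants. It requires the normalized gain to exceed a constant and to stay below a small multiple of $N!$.

The graph is a pinned variant of those in [6]. The rearrangement argument follows the idea of Talenti's comparison theorem [9]. The third result builds on the instability mechanism of [8] and on the known positivity of second compound matrices for cyclic negative feedback [10], [11].

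Section II states the problem and the lemmas. Section III proves the main results, Section IV evaluates them numerically, and Section V concludes.

*Notations:* $D=d/dt$, $\mathbf 1$ is the vector of ones, and $S_N=\sum_{k=1}^Nk!$. Note that $S_{N-1}\le 2S_N/N$ and $S_N/N!\to1$. Vector and matrix inequalities are entrywise, and $v^\downarrow$ is the decreasing rearrangement of $v$. "Eventually" means for all sufficiently large $t$. For a seminorm $V$, $V'(v;d)$ is its one-sided derivative at $v$ in direction $d$. It is subadditive in $d$ and at most $V(d)$.

*Graph Theory:* We put $a_{ij}=1$ if follower $i$ listens to follower $j\ne i$, and $b_i=1$ if it listens to the leader. All other entries are zero. The matrix $W=L+B$ acts by

$$(Wv)_i=\sum_ja_{ij}(v_i-v_j)+b_iv_i .$$

## II. Preliminaries and Problem Statement

### A. The Filter of the Indirect Framework

Let $y_0$ be the leader's output and $\hat y_i$ its estimate at follower $i$. Put $\delta_i=\hat y_i-y_0$ and

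$$z=W\delta,\qquad \bar\delta=(D+\lambda)^{n-1}\delta,\qquad \bar z=W\bar\delta,$$

where $\lambda>0$ and $n\ge1$ is the filter order. The filter is

$$\hat y_i^{(n)}=-\frac{c}{\rho(t)}\,\psi\!\left(\frac{\bar z_i}{\rho(t)}\right),\qquad \rho(t)=(\rho_0-\rho_\infty)e^{-\iota t}+\rho_\infty,\tag{2}$$

with $c,\iota>0$ and $\rho_0>\rho_\infty>0$. An initial state is *admissible* if $\|\bar z(0)\|_\infty<\rho_0$.

The output error of agent $i$ is $e_i=(y_i-\hat y_i)+\delta_i$. The agents do not feed back into (2), so their dynamics and unknown gains play no role in the analysis.

### B. Problem Formulation

**Assumption 1.** Every follower is reachable from the leader.

**Assumption 2.** The reference $y_0$ is $C^{n-1}$, its derivatives of orders $0,\dots,n$ are bounded, and $y_0^{(n)}$ is piecewise continuous.

**Assumption 3.** All followers use the same $c$, $\rho$ and $\psi$. The barrier $\psi:(-1,1)\to\mathbb R$ is odd, $C^1$ and convex on $[0,1)$, with $\psi'(0)=1$ and $\psi(s)\to\infty$ as $s\to1$.

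These assumptions hold throughout. The objectives are:

- $\mathcal O_1$: to find the smallest residual set valid for all graphs and references;
- $\mathcal O_2$: to decide whether typical trajectories have errors of that size.

**Remark 1.** The filter analyzed in [3], with equal gains $c_i=c/2$, is (2) with

$$\psi(s)=\frac1{2(1-s^2)}\ln\frac{1+s}{1-s}.$$

Its power series has nonnegative coefficients, so Assumption 3 holds. Equation (21) of [3] prints the factor $1-s^2$ in the numerator. We follow the closed loop (24) and the proof given there, since the printed expression is not a barrier. Some normalization of the weights is necessary, because small weights make $\sigma_{\min}(W)$ arbitrarily small.

By Assumption 1, $W$ is a nonsingular M-matrix. Thus $W^{-1}\ge0$ and $h:=W^{-1}\mathbf 1>0$. Since the off-diagonal entries of $W$ are nonpositive,

$$v\le mh,\quad v_i=mh_i\quad\Longrightarrow\quad (Wv)_i\ge m.\tag{3}$$

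Define the normalized funnel width and gain by

$$\Delta=\rho_\infty/\lambda^{n-1},\qquad K=c/(\lambda\rho_\infty^2).$$

In all lemmas and proofs, time is measured in units of $1/\lambda$ and $\delta$ in units of $\Delta$. Then $\lambda=\rho_\infty=1$, and (2) becomes

$$\delta^{(n)}=-w-r\mathbf 1,\qquad w_i=\frac K\rho\,\psi(\bar z_i/\rho),\tag{4}$$

where $r$ is the original $y_0^{(n)}$ divided by $\lambda\rho_\infty$. Eventually $1\le\rho^2\le2$, and then $\partial w_i/\partial\bar z_i\ge K/2$.

For any signal $x$, write $x^{[j]}=(D+1)^jx$ and $\bar x=x^{[n-1]}$. Expanding $D^n=((D+1)-1)^n$ gives

$$\dot x^{[j]}=-x^{[j]}+x^{[j+1]},\qquad \dot{\bar x}=x^{(n)}+f[x],\qquad f[x]=\sum_{j=0}^{n-1}\phi_jx^{[j]},\tag{5}$$

where $\phi_{n-1}=n-1$ and $|\phi_j|=\binom nj$ for $j<n-1$.

### C. Some Useful Lemmas

The four lemmas are proved in the Appendix. The first is the known funnel property [2], [3], included for completeness.

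**Lemma 1.** Every solution starting inside the funnel exists for all later times and satisfies $\|\bar z\|_\infty<\rho$. The states are bounded, uniformly over bounded sets of initial states. Moreover,

$$\limsup_{t\to\infty}|\delta_i^{[j]}|\le h_i\quad(j<n),\qquad \limsup_{t\to\infty}|f[\delta]_i|\le(2^n-2)h_i .$$

**Lemma 2.** Let $V$ be a seminorm, let $x^{(n-1)}$ be locally Lipschitz, and put $\hat V=\max_{0\le j<n}2^{j+1-n}V(x^{[j]})$. Consider the inequality

$$V'(\bar x;x^{(n)})\le-\tfrac12\,3^n\,V(\bar x).\tag{6}$$

(a) At almost every time at which $\hat V>V(\bar x)$ or (6) holds, $D\hat V\le-\hat V/2$.

(b) Suppose that, eventually, (6) holds whenever $V(\bar x)>\ell$. If $\ell>0$, then eventually $V(\bar x)\le\ell$. If $\ell=0$, then $\hat V\to0$.

**Lemma 3.** Let $n\ge3$ and $R\ge1$. There exist $\eta_0\in(0,1]$ and $\mu>0$ with the following property. Let $p(\tau)\in[1/2,R]$ and $q_j(\tau)$ be continuous, with $\sum_j|q_j|\le\eta_0$. Let $\xi,\tilde\xi$ solve

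$$y^{(n)}=-p(\tau)y+\sum_{j=0}^{n-1}q_j(\tau)y^{(j)}$$

with initial vectors $(1,0,\dots,0)$ and $(0,1,0,\dots,0)$. Then $(\xi\tilde\xi'-\xi'\tilde\xi)(m)\ge(1+\mu)^m$ for all integers $m\ge0$.

**Definition 1.** In the graph $\mathcal G_N$, follower $k$ listens to followers $1,\dots,k-1$ and to node $k+1$, where node $N+1$ means the leader. Its pinned Laplacian is $W_N$.

For $v\in\mathbb R^N$, put $v_{N+1}=0$, $\nabla_kv=v_k-v_{k+1}$, and

$$P(v)=\sum_{k=1}^{N-1}2^{-k}|\nabla_kv|,\qquad Q(v)=\sum_{k=1}^{N-1}k2^{-k}|\nabla_kv| .$$

These seminorms vanish exactly on multiples of $\mathbf 1$, and $P\le Q$.

**Lemma 4.** The following hold on $\mathcal G_N$.

(a) $\nabla_k(W_Nv)=(k+1)\nabla_kv-\nabla_{k+1}v$ for $k<N$.

(b) $h_k=\sum_{j=k}^Nj!$, and $|v_i-v_1|\le S_{N-1}\|W_Nv\|_\infty$ for $i\le N$.

(c) The first row $g^T$ of $W_N^{-1}$ satisfies $\sum_{j\ge k}g_j=h_k/k!$. Moreover, $|v_1/S_N-(W_Nv)_1|\le P(W_Nv)$.

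(d) If $N\ge5$ and $\operatorname{sgn}\nabla_kv=\operatorname{sgn}\nabla_ku$ for all $k<N$, then

$$P'(u;-W_Nv)\le-\tfrac14Q(v)+2^{1-N}|v_1|.$$

(e) If $|d_k|\le\eta|u_k|$ for all $k$, then $P(W_Nd)\le30\eta\,(|u_1|+Q(u))$.

(f) $\frac13P(v)\le\sum_{k=1}^N2^{-k}|v_k-v_1|\le P(v)$.

## III. Sharp Limits of the Indirect Performance-guaranteed Framework

### A. The Worst Topology

**Theorem 1.** For every graph with $N$ followers and every $u\ge0$,

$$(W^{-T}u)^\downarrow\le W_N^{-T}u^\downarrow.\tag{7}$$

Consequently $\|W^{-1}\|_p\le\|W_N^{-1}\|_p$ for $1\le p\le\infty$. In particular,

$$\|h\|_\infty\le S_N,\qquad \sigma_{\min}(W)\ge\sigma_{\min}(W_N)=\frac{C_*+o(1)}{\sqrt N\,N!},\tag{8}$$

with equality on $\mathcal G_N$, where $C_*=\big(\sum_{k\ge1}k^2/((k+1)!)^2\big)^{-1/2}=1.626\ldots$

***Proof:*** Let $v=W^{-T}u\ge0$. Let $A$ index $k$ largest entries of $v$, and let $\mathbf 1_A$ be its indicator vector.

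For $i\in A$, $(W\mathbf 1_A)_i$ counts the nodes outside $A$, including the leader, to which $i$ listens. At least one of these counts is positive by Assumption 1. For $i\notin A$, $(W\mathbf 1_A)_i\ge-k$. Therefore

$$v_k^\downarrow-k\sum_{j>k}v_j^\downarrow\le v^TW\mathbf 1_A=\sum_{i\in A}u_i\le\sum_{i\le k}u_i^\downarrow .$$

Now take $\mathcal G_N$ and $A=\{1,\dots,k\}$. The only positive count is that of node $k$, and it equals one. Every $j>k$ listens to all of $A$. Hence $v^*=W_N^{-T}u^\downarrow$ satisfies

$$v_k^*-k\sum_{j>k}v_j^*=\sum_{i\le k}u_i^\downarrow .$$

Induction downward from $k=N$ proves (7).

The induced $p$-norm of a nonnegative matrix is attained on a nonnegative vector, and rearrangement preserves $p$-norms. The norm comparison follows for the transposes, and then for the inverses by duality. Taking $p=\infty$ and $p=2$, and using Lemma 4(b), gives the inequalities in (8).

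By Lemma 4(b), each row of $W_N^{-1}$ is within $S_{N-1}$ of $g^T$ in the $1$-norm. Thus

$$\|W_N^{-1}-\mathbf 1g^T\|_2\le\sqrt N\,S_{N-1}=o(\sqrt N\,N!).$$

By Lemma 4(c), $0\le g_k/S_N\le1/k!$ and $g_k/S_N\to k/(k+1)!$. Dominated convergence gives $\|g\|_2/N!\to1/C_*$, which proves the asymptotic formula. ∎

**Remark 2.** The inequality of [4] involves the determinant and the row or column norms of the matrix, and it is not in question. Neither is the steady-state bound of [3, Proposition 1], which uses the true singular value. What fails is the constant (1). Sparse graphs violate it too. If follower $k$ keeps only its edges from $1$ and $k+1$, then $\nabla_kh=2^{k-1}$ and $h_1=2^N-1$.

### B. The Exact Residual Set

**Theorem 2.** Fix any graph, any $n\ge1$ and any filter parameters. Every admissible solution satisfies $\limsup_{t\to\infty}|\delta_i|\le h_i\Delta$. Conversely, for each $\epsilon>0$ there is a sinusoidal reference for which every admissible solution satisfies

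$$\limsup_{t\to\infty}|\delta_i|\ge(1-\epsilon)h_i\Delta,\qquad i=1,\dots,N .$$

***Proof:*** The upper bound is Lemma 1. For the converse, fix $\theta\in(0,1)$ and $T>1$. Put $H=\|h\|_\infty$ and $U=K\psi(\theta)+(2^n+3)H$. Choose a sinusoid such that $r\le-U$ on an interval of length $T$ in every period.

Eventually $m:=\max_i(\theta h_i-\bar\delta_i)\le3H$. If $m>0$ and $i$ is a maximizer, then $(W(\theta h-\bar\delta))_i\ge0$, that is, $\bar z_i\le\theta$. On each sufficiently late interval, (4), (5) and Lemma 1 then give

$$\dot{\bar\delta}_i\ge-K\psi(\theta)+U-2^nH=3H .$$

Hence $\bar\delta\ge\theta h$ during the last $T-1$ time units of that interval.

The signal $\delta_i$ is the output of $(D+1)^{1-n}$ driven by $\bar\delta_i$. The impulse response is nonnegative and has unit mass. If $\tau_T$ is its mass beyond time $T-1$, then $\limsup\delta_i\ge(\theta-3\tau_T)h_i$. It remains to take $\theta$ close to one and $T$ large. ∎

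### C. Self-excited Errors

The references in Theorem 2 are large. For $n\ge3$, the filter needs no such forcing.

**Theorem 3.** Fix $n\ge3$, $\psi$ and $\epsilon\in(0,1/4]$. There exist $N_0$ and $\alpha>0$, depending only on these data, and $\gamma_n>0$, depending only on $n$, with the following property. Let the graph be $\mathcal G_N$ with $N\ge N_0$, and suppose that

$$8\cdot3^n\le K\le\alpha N!,\qquad \sup_t|y_0^{(n)}(t)|\le c/\rho_\infty.\tag{9}$$

Then, for Lebesgue-almost every admissible initial state and every follower $i$,

$$\limsup_{t\to\infty}|\bar\delta_i|\ge(1-\epsilon)S_N\rho_\infty,\qquad \limsup_{t\to\infty}|\delta_i|\ge\gamma_nS_N\Delta.\tag{10}$$

***Proof:*** Write $W=W_N$ and $v=w+r\mathbf 1$. Then $z^{(n)}=-Wv$ and $|r|\le K$. By (9), any decay rate of at least $K/16$ suffices for (6).

The constants are chosen in the following order. Put $\theta=1-\epsilon/2$. Choose $\theta_1<1$ with $\psi(\theta_1)>2\max\{\psi(\theta),1\}$, and put $R=\psi'(\theta_1)$. Take $\eta_0,\mu$ from Lemma 3, and set $\chi=\eta_0/(2R)$ and $\alpha=(2^{-n}\chi)^n$. Then

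$$\omega:=(K/S_N)^{1/n}\le2^{-n}\chi.\tag{11}$$

Finally, $N_0$ is large in terms of these constants.

The proof has five phases. The first shows that the neighborhood errors synchronize. The next three show that solutions with $|\bar z_1|\le\theta$ eventually form a null set. The last converts this into (10).

***Phase 1: Synchronization of every solution.*** We work at times with $\rho^2\le2$. Lemma 4(d) gives

$$P'(\bar z;z^{(n)})\le-\tfrac14P(w)+2^{1-N}(|w_1|+K).\tag{12}$$

The slope bound gives $KP(\bar z)\le2P(w)$. We also have

$$|w_k-w_1|\ge\tfrac13|w_1|\,|\bar z_k-\bar z_1| .$$

When $\bar z_k$ and $\bar z_1$ have the same sign, this follows because $\psi(s)/s$ is nondecreasing on $(0,1)$. Otherwise it follows from $|w_k-w_1|\ge|w_1|$ and $|\bar z_k-\bar z_1|<3$. By Lemma 4(f), $|w_1|P(\bar z)\le9P(w)$.

Thus $(|w_1|+K)P(\bar z)\le11P(w)$. If $P(\bar z)>2^{8-N}$, the right side of (12) is at most $-P(w)/8\le-KP(\bar z)/16$. Lemmas 2(b) and 4(c) show that every solution eventually satisfies

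$$|\bar\delta_1/S_N-\bar z_1|\le P(\bar z)\le2^{8-N}.\tag{13}$$

***Phase 2: Confinement.*** Suppose that eventually $|\bar z_1|\le\theta$, so that $|w_1|\le K\psi(\theta)$. At large times, $\|\bar z\|_\infty>\theta_1$ implies $\|w\|_\infty>2\max\{|w_1|,K\}$.

In that case let $i$ maximize $|\bar z_i|$, say with $\bar z_i>0$. Then $i\ne1$, so $i$ listens to follower 1. Every term of $(Wv)_i$ is nonnegative, and therefore

$$(Wv)_i\ge w_i-w_1\ge w_i/2\ge K\|\bar z\|_\infty/4 .$$

Lemma 2(b) gives $\|\bar z\|_\infty\le\theta_1$ eventually. In this region $\partial w_i/\partial\bar z_i\in[K/2,RK]$ and $|v_N|\le2RK$.

Put $\ell_N=2$ and $\ell_k=4R\ell_{k+1}/(k+1)$. Suppose that $|\nabla_{k+1}v|\le RK\ell_{k+1}$ eventually, as is true for $k=N-1$. By Lemma 4(a), the seminorm $V=|\nabla_k\cdot|$ satisfies

$$V'(\bar z;z^{(n)})\le-\tfrac12(k+1)K|\nabla_k\bar z|+RK\ell_{k+1}.$$

This implies (6) whenever $|\nabla_k\bar z|>\ell_k$. Hence eventually $|\nabla_k\bar z|\le\ell_k$ and $|\nabla_kv|\le RK\ell_k$, and the induction continues down to $k=1$.

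Since $\ell_{N-m}\le2(4R)^m/(N(m-1)!)$, the vector $\bar z$ eventually lies in the compact convex set

$$\mathcal C=\{\zeta:\ \|\zeta\|_\infty\le\theta_1,\ \ |\zeta_k-\zeta_1|\le8Re^{4R}/N\ \text{ for all }k\}.$$

***Phase 3: Growth of area along confined solutions.*** Fix an integer $t_0$ with $\rho(t_0)^2\le2$. Let $E$ be the closed set of states $(\delta,\dots,\delta^{(n-1)})$ at time $t_0$ whose solutions have $\bar z(t)\in\mathcal C$ for all $t\ge t_0$.

Both the difference of two such solutions and the variational equation along one of them obey a linear system

$$x^{(n)}=-K\operatorname{diag}(p_1,\dots,p_N)\,u,\qquad u=W\bar x.\tag{14}$$

Here $p_k(t)$ is the average of $\rho^{-2}\psi'(\zeta_k/\rho)$ over a segment in $\mathcal C$, possibly a single point. Hence $p_k\in[1/2,R]$ and $|p_k-p_1|\le\eta$. By uniform continuity of $\psi'$ on $[-\theta_1,\theta_1]$, $\eta\to0$ as $N\to\infty$, uniformly in $K$ and in the solutions.

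Fix one system (14), and let $x$ be any of its solutions. Define

$$Y_j=\frac{x_1^{(j)}}{\omega^jS_N}\quad(0\le j<n),\qquad |Y|=\max_j|Y_j| .$$

Then

$$\dot Y_j=\omega Y_{j+1}\quad(j<n-1),\qquad \dot Y_{n-1}=-\omega p_1u_1.\tag{15}$$

Since $\bar x_1/S_N=\sum_j\binom{n-1}j\omega^jY_j$, Lemma 4(c) and (11) give

$$|u_1-Y_0|\le\chi|Y|+P(u).\tag{16}$$

Let $\hat P$ be the function of Lemma 2 for the seminorm $P$ and the signal $Wx$. We claim that the cone $\hat P\le\chi|Y|$ is forward invariant.

Consider a time with $\hat P\ge\chi|Y|$. Then $|u_1|\le3\hat P/\chi$ by (16). Writing $p_ku_k=p_1u_k+d_k$ and applying Lemma 4(d),(e) gives

$$P'(u;Wx^{(n)})\le K\Big[-\tfrac18Q(u)+R2^{1-N}|u_1|+30\eta\,(|u_1|+Q(u))\Big].$$

If $\hat P=P(u)$, then $|u_1|\le3Q(u)/\chi$, and for large $N_0$ the right side is at most $-KP(u)/16$. Lemma 2(a) therefore gives $D\hat P\le-\hat P/2$ at almost all times with $\hat P\ge\chi|Y|$. At these times, (15) and (11) give

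$$\chi|\dot Y|\le3\omega R\hat P\le\hat P/2 .$$

So $\hat P-\chi|Y|$ cannot increase while it is nonnegative, which proves the claim.

The subspace $\mathcal S=\{\hat P=0\}$ consists of the states in which $x,\dots,x^{(n-1)}$ are all multiples of $h$. It has dimension $n$, and $Y$ is a coordinate system on it. Solutions starting in $\mathcal S$ stay in the cone, where $Y=0$ forces the whole state to vanish. For these solutions, the linear map $Y(t_0)\mapsto Y(t)$ is therefore invertible.

Consequently $u_1(t)-Y_0(t)$ is a linear form in $Y(t)$ with continuous coefficients. By (16), their absolute values sum to at most $2\chi$. In the time $\tau=\omega(t-t_0)$, system (15) is thus an equation of Lemma 3, because $2R\chi=\eta_0$.

Let $\mathcal P\subset\mathcal S$ be the plane $Y_2=\dots=Y_{n-1}=0$, with coordinates $(Y_0,Y_1)$, and put $t_m=t_0+m/\omega$. We have shown that, for every system (14),

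$$\text{the map from }\mathcal P\text{ to }(Y_0,Y_1)(t_m)\text{ has determinant at least }(1+\mu)^m.\tag{17}$$

***Phase 4: Confined solutions form a null set.*** Let $E'$ be a compact subset of $E$ lying in a translate of $\mathcal P$. Let $F_m$ send a state of that translate at time $t_0$ to $(\delta_1,\dot\delta_1/\omega)(t_m)/S_N$. This map is $C^1$ near $E'$.

Applied to differences of solutions, (17) shows that $F_m$ is injective on $E'$. Applied to variational equations, it shows that the Jacobian of $F_m$ is at least $(1+\mu)^m$ on $E'$. Therefore

$$\operatorname{area}F_m(E')\ge(1+\mu)^m\operatorname{area}E'.$$

By Lemma 1, the left side is bounded in $m$, so $E'$ has zero area. Fubini's theorem shows that $E$ is null.

The flow from time $0$ to time $t_0$ is a $C^1$ diffeomorphism onto its image, so the preimage of $E$ is null too. Take the union over integers $t_0$ and use Phase 2. For almost every admissible initial state, we obtain

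$$\limsup_{t\to\infty}|\bar z_1|\ge\theta.\tag{18}$$

***Phase 5: The filter errors.*** Put $s=\bar\delta_1/S_N$. By (13) and (18), $\limsup|s|\ge\theta-2^{8-N}$. By Lemma 4(b) and (5), the upper limits of $|\bar\delta_i-\bar\delta_1|$ and $|\delta_i-\delta_1|$ are at most $S_{N-1}\le2S_N/N$. The first bound in (10) follows for large $N_0$.

There are arbitrarily large $t$ with $|s(t)|\ge3/4$. We treat $s(t)>0$, the other sign being symmetric. Whenever $s\ge1/4$, (13) gives $w_1>0$. Then (4), (5), Lemma 1 and $K\le S_N$ give $\dot s\le2^n$. Hence $s\ge1/4$ throughout $[t-2^{-n-1},t]$.

On this interval, the $(n-1)$th derivative of $\tau\mapsto e^{\tau-t}\delta_1(\tau)$ equals $e^{\tau-t}\bar\delta_1(\tau)\ge S_N/8$. Its finite difference of order $n-1$ with step $\sigma=2^{-n-1}/(n-1)$ yields

$$2^{n-1}\max|\delta_1|\ge\sigma^{n-1}S_N/8,$$

where the maximum is over the interval. The second bound in (10) follows, for large $N_0$, with $\gamma_n=(\sigma/2)^{n-1}/16$. ∎

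By Lemma 1 and Theorem 1, no graph permits $\limsup|\bar\delta_i|>S_N\rho_\infty$, so the first bound in (10) is asymptotically exact. The upper limit on the gain in (9) also has the right order.

**Proposition 1.** If $y_0$ is constant and $K\ge3^nS_N$, then $\delta\to0$ on every graph, from every admissible initial state.

***Proof:*** Take $V(v)=\max_i|v_i|/h_i$. At a maximizer for $\bar\delta$, (3) gives $\operatorname{sgn}(\bar\delta_i)\bar z_i\ge V(\bar\delta)$. Hence, eventually,

$$V'(\bar\delta;\delta^{(n)})\le-\frac{K}{2\|h\|_\infty}V(\bar\delta).$$

Theorem 1 gives (6), and Lemma 2(b) applies with $\ell=0$. ∎

**Remark 3.** The self-excitation is caused by $f[\delta]$ in (5), which (2) leaves uncompensated. Follower $i$ can subtract the locally known quantity $\sum_{k=1}^{n-1}\binom{n-1}k\lambda^k\hat y_i^{(n-k)}$ from its input. In normalized units this gives $\dot{\bar\delta}=-w-\dot{\bar y}_0\mathbf 1$. For a constant leader, the argument above then yields convergence for every $K>0$. The proof of Theorem 2 still applies with $r=\dot{\bar y}_0$, so the worst case over references remains factorial.

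### D. Final Result

**Theorem 4.** Let $\beta>0$ be the required accuracy.

(i) For any order and gain, filter (2) guarantees $\limsup|\delta_i|\le\beta$ for all followers, all graphs with $N$ followers, all references and all admissible initial states if and only if

$$\rho_\infty\le\frac{\lambda^{n-1}\beta}{1!+2!+\cdots+N!}.$$

(ii) Fix $n\ge3$, $\psi$, $c$, $\lambda$ and a reference, and use the tuning $\rho_\infty=\lambda^{n-1}\beta\kappa/\sqrt N$ that results from (1). For all large $N$, on $\mathcal G_N$ and from almost every admissible initial state, every follower has

$$\limsup_{t\to\infty}|\delta_i|=\Theta\big(N!/N^{5/2}\big)\,\beta .$$

If the local controllers achieve $y_i-\hat y_i\to0$, both statements also hold for the output errors $e_i$.

***Proof:*** Part (i) combines Theorems 1 and 2. In part (ii), $\rho_\infty=\Theta(N^{-5/2})$ and $K=\Theta(N^5)$, so (9) holds for large $N$. Theorems 1–3 place the upper limit between $\gamma_nS_N\Delta$ and $S_N\Delta$, where $\Delta=\beta\kappa/\sqrt N$. The last statement follows from $e_i-\delta_i\to0$. ∎

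## IV. Numerical Studies

The values below are evaluations of formulas, and no simulation is used. For four followers,

$$W_4=\begin{bmatrix}1&-1&0&0\\-1&2&-1&0\\-1&-1&3&-1\\-1&-1&-1&4\end{bmatrix},\qquad h=\begin{bmatrix}33\\32\\30\\24\end{bmatrix},\qquad W_4h=\mathbf 1 .$$

Hence $\sigma_{\min}(W_4)\le2/\sqrt{3589}<0.0334$, whereas $\kappa>0.0341$. Table I compares the residual radius obtained from (1) with the exact one.

**Table I.** Worst steady-state filter error, in units of $\Delta$.

| $N$ | From (1): $\sqrt N/\kappa$ | Exact: $S_N$ |
|---|---|---|
| 4 | 58.5 | 33 |
| 5 | 101.3 | 153 |
| 6 | 158.4 | 873 |
| 8 | 320.5 | 46,233 |
| 10 | 553.8 | 4,037,913 |

The simulation parameters of [3] correspond to $c=8$, $\lambda=2$ and $\rho_\infty=0.03$, so $K\approx4444$. Suppose that they are used with $n=3$ and a constant leader. The row sums of $W_N^{-1}$ are at least $N!$, so $W_N$ has an eigenvalue $\nu\in(0,1/N!]$. In the normalized linearization with $\rho=\rho_\infty$, this mode has characteristic polynomial $s^3+K\nu(s+1)^2$, which is unstable when $K\nu<1/2$.

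Consensus is therefore already unstable on $\mathcal G_8$. This local calculation does not estimate the size $N_0$ needed for Theorem 3.

## V. Conclusion

For unit weights and a common convex barrier law, the best topology-independent residual radius of the indirect filter is exactly $(1!+\cdots+N!)\rho_\infty/\lambda^{n-1}$. One explicit graph is extremal both for this radius and for the smallest singular value. For $n\ge3$, large $N$ and parameters satisfying (9), almost every trajectory on that graph has a steady-state error of the same order, even with a constant leader. The constants $N_0$, $\alpha$ and $\gamma_n$ have not been optimized. The worst self-excited error of second-order filters, and the extension of Theorem 3 to unequal gains, are not settled here.

## Appendix

***A. Proof of Lemma 1:*** On the maximal interval of existence, $|\bar\delta|\le\rho h$. By (5), all $\delta^{[j]}$ with $j<n$ are bounded there in terms of their initial values and $\rho_0h$. Thus $\zeta=\bar z/\rho$ satisfies

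$$\rho\dot\zeta=-(K/\rho)W\psi(\zeta)+\text{a bounded term},$$

where $\psi$ acts entrywise. Put $m=\max_i|\psi(\zeta_i)|/h_i$. At a maximizer, (3) gives $\operatorname{sgn}(\zeta_i)(W\psi(\zeta))_i\ge m$. Hence $m$ decreases whenever it is large.

So $\zeta$ stays in a compact subset of $(-1,1)^N$, and the solution is global. The upper limits follow from (5), $\rho\to1$ and $\sum_j|\phi_j|=2^n-2$. ∎

***B. Proof of Lemma 2:*** Put $V_j=V(x^{[j]})$. Almost everywhere, $D\hat V$ equals the derivative of any term attaining the maximum.

If an index $j<n-1$ attains it, then $V_{j+1}\le V_j/2$, and (5) gives $\dot V_j\le-V_j+V_{j+1}\le-V_j/2$.

If $j=n-1$ attains it, then

$$V(f[x])\le\sum_j|\phi_j|2^{n-1-j}\,V(\bar x)=\tfrac12(3^n-3)V(\bar x).$$

Together with (6), this gives $\dot V_{n-1}\le-V_{n-1}$, which proves (a).

Under the hypothesis of (b), part (a) applies at almost every large time with $\hat V>\ell$. Both conclusions follow. ∎

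***C. Proof of Lemma 3:*** Consider the minors $M_{ij}=\xi^{(i)}\tilde\xi^{(j)}-\xi^{(j)}\tilde\xi^{(i)}$ for $0\le i<j<n$. When $q=0$,

$$M_{ij}'=M_{i+1,j}+M_{i,j+1},\qquad\text{with } M_{jj}=0,\quad M_{i,n}=p\,M_{0,i}.$$

Thus $M'=C(p)M$, with $C(p)\ge C(1/2)\ge0$.

Regard $\{i,j\}$ as two occupied sites on a cycle of length $n$. The positive entries of $C(1/2)$ correspond to advancing one occupant to a free next site. For $n\ge3$, these moves can rotate the pair and produce any gap. So $C(1/2)$ is irreducible and has size at least three. Consequently $e^{C(1/2)}\ge I+2\mu\mathbf 1\mathbf 1^T$ for some $\mu>0$.

By the Peano–Baker series, every unit-time transition matrix obeys this lower bound. The coefficients $q_j$ change the system matrix by $O(\eta_0)$. By Gronwall's inequality they change the unit-time transition matrix by $O(\eta_0)$, with a constant depending only on $n$ and $R$.

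For small $\eta_0$, that matrix is therefore at least $I+\mu\mathbf 1\mathbf 1^T\ge(1+\mu)I$ entrywise. Initially $M_{01}=1$ and the other minors vanish, so $M_{01}(m)\ge(1+\mu)^m$. ∎

***D. Proof of Lemma 4:*** Definition 1 gives

$$(W_Nv)_k=\nabla_kv-\sum_{j<k}j\,\nabla_jv .$$

Subtracting consecutive rows proves (a). Since $1+\sum_{j<k}j\cdot j!=k!$, induction gives $\nabla_kh=k!$ and $|\nabla_kv|\le k!\,\|W_Nv\|_\infty$. This proves (b).

For (c), summing the first $k$ entries of $g^TW_N=(1,0,\dots,0)$ gives $g_k-k\sum_{j>k}g_j=1$. The tails $T_k=\sum_{j\ge k}g_j$ therefore satisfy $T_k=(k+1)T_{k+1}+1$ and $T_{N+1}=0$. Hence $T_k=h_k/k!$. With $u=W_Nv$, summation by parts gives

$$v_1=S_Nu_1-\sum_{k<N}T_{k+1}\nabla_ku .$$

The claim follows from $T_{k+1}\le S_N/(k+1)!\le2^{-k}S_N$.

For (d), part (a) and the sign condition give

$$P'(u;-W_Nv)\le\sum_{k<N}2^{-k}\big(-(k+1)|\nabla_kv|+|\nabla_{k+1}v|\big)\le-\tfrac12Q(v)+2^{1-N}|v_N| .$$

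Since $k2^{-k}$ is nonincreasing, $2^{1-N}|v_N-v_1|\le Q(v)/(N-1)\le Q(v)/4$.

For (e), part (a) gives

$$P(W_Nd)\le\sum_j(3j+7)2^{-j}|d_j|\le10\eta\sum_jj2^{-j}|u_j| .$$

Now use $|u_j|\le|u_1|+\sum_{k<j}|\nabla_ku|$ and $\sum_{j>k}j2^{-j}\le(k+2)2^{-k}$. They bound the last sum by $2|u_1|+3Q(u)$.

Finally, (f) follows from $|\nabla_kv|\le|v_k-v_1|+|v_{k+1}-v_1|$ and $|v_k-v_1|\le\sum_{j<k}|\nabla_jv|$. ∎
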